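# Minimal Actuator Placement for a Given State Transfer Has No $n^{1-\epsilon}$-Approximation Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the selection of the fewest actuators in an $n$-state linear system so that the system is controllable and a given state transfer meets an energy bound. We prove that, unless FPT = W[1], no polynomial-time algorithm approximates this problem within $n^{1-\epsilon}$, for any fixed $\epsilon>0$. This holds for undirected consensus networks, even if the algorithm may exceed the energy bound by an exponential factor. Under the same hypothesis, we prove the same bound for minimal reachability, where the transfer only has to be feasible. This answers a question of Jadbabaie, Olshevsky, Pappas and Tzoumas. The exponent is optimal, since actuating every state is an $n$-approximation. The hard networks are dense, their weights have polynomially many bits, and their energy bounds are exponentially large. Both results follow from a deterministic gap amplification for the sparsest vector in a rational subspace.

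## I. Introduction

A large network can be actuated at only a few of its nodes, and these have to be chosen by an efficient algorithm. When the goal is controllability alone, the minimum number of actuators can be approximated within $O(\log n)$, and this order is optimal unless P = NP [2]. However, a controllable network may need a prohibitive input energy [3]. For this reason, Tzoumas, Rahimian, Pappas and Jadbabaie [1] asked for the fewest actuators that ensure controllability and also perform a given transfer within an energy budget. If the transfer only has to be feasible, one obtains the minimal reachability problem [4].

Logarithmic approximation guarantees were proposed for both problems on the basis of supermodularity, but these arguments do not hold. The proof in [1] uses the false implication that $0\preceq X\preceq Y$ gives $X^2\preceq Y^2$, a step that Olshevsky [5] identified in its companion paper. For minimal reachability, Jadbabaie, Olshevsky, Pappas and Tzoumas [6] gave a counterexample. They also excluded a factor of $2^{\Omega(\log^{1-\delta}n)}$, unless NP has randomized quasi-polynomial algorithms, and a recent survey reports the same bound [7]. Since this factor is $n^{o(1)}$, the paper [6] closes by asking whether a factor of $\sqrt n$, or of $n^c$ for some $c<1$, can be achieved in polynomial time.

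In this paper, we show that the answer is negative for both problems, unless FPT = W[1]. Specifically, no efficient algorithm can tell instances in which $n^\epsilon$ actuators suffice from instances in which $n^{1-\epsilon}$ do not. For reachability, the second case means that no reachable state is appreciably closer to the target than the origin is. For the problem of [1], it means that the budget is exceeded exponentially, however long the control horizon. Our instances are complete graphs with nearly equal, finely specified weights. We make no claim for sparse networks or for polynomially bounded budgets.

The main step concerns sparse vectors in a subspace. We first encode a clique instance in a space of matrices, following ideas of Lin [8] and Bhattacharyya et al. [9]. A clique gives a matrix with few nonzero rows, while without one every nonzero matrix has many. We then place a copy of this space at each point of a finite vector space, in the manner of a Tanner code [10], and require each row to be constant along a direction assigned to it. A matrix with few nonzero rows extends to a solution on a small subspace. In contrast, if the directions form a subspace-evasive set [11], many nonzero rows force many independent lines through every point of the support. The polynomial method for joints [12]–[14] then shows that the support is almost as large as possible. To the best of our knowledge, this amplification is new. Its ingredients are known, and we prove the versions that we use.

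Section II states the problems and the complexity assumptions. Section III contains the construction and the main results. Section IV illustrates the amplification and records further consequences, and Section V concludes. The proofs are given in the Appendix.

## II. Problem Formulation

*Notation.* Let $[n]=\{1,\dots,n\}$. We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean and spectral norms. A vector is *$K$-sparse* if it has at most $K$ nonzero entries. For a prime $q$, $\mathbb F_q$ is the field with $q$ elements. Logarithms are to base 2, and numerical inputs are rationals written in binary.

### A. Actuator Placement Model

Consider the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=0, \tag{1}$$
with $n$ states, and a nonzero target $x_1\in\mathbb Q^n$.

**Assumption 1.** $B=\sum_{i\in\Delta}e_ie_i^T$ for an *actuator set* $\Delta\subseteq[n]$.

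Our lower bounds hold within the following class.

**Definition 1 (Nearly Uniform Consensus Network).** System (1) is a *nearly uniform consensus network* if $A=A^T$, $A\mathbf 1=0$, and every off-diagonal entry of $A$ lies in $[\frac1{2n},\frac3{2n}]$.

### B. Actuator Placement Problems

The states reachable with $\Delta$ form the subspace
$$\mathcal R(\Delta)=\operatorname{span}\{A^je_i: i\in\Delta,\ j\ge0\}.$$
Let $\mathcal E_T(\Delta)$ be the least value of $\int_0^T\|u(t)\|^2dt$ over the inputs that give $x(T)=x_1$, and let it be $\infty$ if there is no such input. For a controllable system it equals $x_1^T\Gamma_\Delta^{-1}x_1$, where $\Gamma_\Delta$ is the controllability Gramian over $[0,T]$. Given $E>0$, the problem of [1] is
$$\text{minimize }|\Delta|\quad\text{subject to}\quad \mathcal R(\Delta)=\mathbb R^n,\quad \mathcal E_1(\Delta)\le E. \tag{I}$$
In [1] the target is normalized, which only rescales $E$. The minimal reachability problem is
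$$\text{minimize }|\Delta|\quad\text{subject to}\quad x_1\in\mathcal R(\Delta). \tag{II}$$

### C. Complexity Assumptions

The hypothesis FPT ≠ W[1] states that no algorithm decides whether a $\nu$-vertex graph has a $k$-clique in time $f(k)\nu^{O(1)}$, for any computable $f$ [15]. It follows from the Exponential Time Hypothesis (ETH). The latter also implies that 3-colorability of $\ell$-vertex graphs cannot be decided in time $2^{o(\ell)}$ [16]. We treat the two hypotheses together.

**Assumption 2.** One of the following holds:

- (a) FPT ≠ W[1], and $g(n)=n^\epsilon$ for a fixed $\epsilon\in(0,1/2)$;
- (b) ETH is true, and $g(n)=2^{(\log n)^{0.95}}$.

The hypothesis in (a) is not known to be comparable with that of [6]. We say that an algorithm *distinguishes* two cases if, for all large $n$, it accepts every instance of the first and rejects every instance of the second.

## III. Inapproximability of Minimal Actuator Sets

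We first construct a subspace whose sparsest nonzero vector reveals whether a graph has a clique. We then turn this subspace into instances of (II) and (I), increasing the dimension by only a constant factor.

### A. An Auxiliary Space of Matrices

Fix a graph $H$ with $\nu\ge2$ vertices, and integers $k\ge4$ and $m\ge6$. Set
$$s=\binom k2,\qquad d=ms,\qquad r=d-s,\qquad D=d!,\qquad J=4D^s.$$
Let $q$ be the least prime such that
$$q\ge\max\{\nu^{2/s},\ k^2(2J)^{k+1}\lceil\log\nu\rceil\}, \tag{2}$$
and let
$$Q=q^s,\qquad N=Q^{m+2},\qquad K=Q^{m-2}.$$
Note that $q>d!$, $Q\ge\nu^2$, $Q\ge q^{k+2}$ and $K\le10^{-6}N$.

**Proposition 1 (Row Gap).** In time polynomial in $Q$, one can write integer linear equations for a subspace $\mathcal C$ of real $Q\times Q$ matrices such that:

1. if $H$ has a $k$-clique, some nonzero matrix in $\mathcal C$ has at most $s$ nonzero rows;
2. otherwise, every nonzero matrix in $\mathcal C$ has more than $D$ nonzero rows.

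This gap depends only on $k$ and $m$, and it counts rows rather than entries. The next step removes both limitations.

### B. Amplification of the Gap

We use two geometric facts. The first is a form of the construction of Dvir and Lovett [11].

**Proposition 2 (Evasive Directions).** In time polynomial in $q^d$, one can find distinct vectors $\omega_1,\dots,\omega_Q\in\mathbb F_q^d$ such that every $r$-dimensional subspace contains at most $D$ of them.

The second is the joints argument of [13], [14], over a prime field.

**Proposition 3 (Joints).** Let $Z\subseteq\mathbb F_q^d$ be nonempty. Suppose that every point of $Z$ lies on $r$ lines that are contained in $Z$ and have linearly independent directions. Then $|Z|\ge q^r/r!$.

These lead to the following reduction. The finite field only indexes the unknowns, which are real numbers.

> **Algorithm 1.** Reduction from Clique.
>
> **Input:** $H$, $k$, $m$.
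>
> 1. Construct $\mathcal C$ and $\omega_1,\dots,\omega_Q$.
> 2. For each $p\in\mathbb F_q^d$, introduce a $Q\times Q$ matrix of unknowns $X(p)$, and impose $X(p)\in\mathcal C$.
> 3. For each $p\in\mathbb F_q^d$ and $a\in[Q]$, impose that $X(p)$ and $X(p+\omega_a)$ have the same $a$-th row.
> 4. Keep a maximal independent set of these equations in the $q^dQ^2=N$ unknowns, and pad it with zero rows.
>
> **Output:** the resulting $N\times N$ integer matrix $U$.

**Theorem 1 (Near-Linear Sparsity Gap).** Algorithm 1 is deterministic and runs in time $N^{O(1)}$, with an absolute exponent. Moreover:

1. if $H$ has a $k$-clique, $\ker U$ contains a nonzero $Q^3$-sparse vector;
2. otherwise, $\ker U$ contains no nonzero $K$-sparse vector.

The two sparsity levels are $N^{3/(m+2)}$ and $N^{1-4/(m+2)}$. Their exponents do not depend on $k$, which is what allows the reduction to exclude polynomial-time algorithms.

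### C. Inapproximability of Problem (II)

If the equations $Ux=0$ are represented by nodes of a network, an actuator at such a node can override its equation. In [6] this is prevented by repeating the equations, which here would nearly square the dimension. We use a Reed–Solomon encoding instead. Let $z\in\mathbb R^{4N}$ consist of $3N$ zeros followed by $N$ ones, and let $\mathbf j=(1,2,\dots,4N)^T$.

**Proposition 4 (Protected Equations).** Given $U$ and $\iota\in[N]$, one can compute in polynomial time a rational $4N\times N$ matrix $M$ with $\|M\|\le10^{-3}$ and the following properties.

1. If $Ux=0$ and $x_\iota\ne0$, then $z$ is a multiple of $Mx$.
2. If $\ker U$ has no nonzero $K$-sparse vector, then for all $K$-sparse $x\in\mathbb R^N$ and $y\in\mathbb R^{4N}$,
$$\|z-Mx-y\|\ge0.999\,\|z\|, \tag{3}$$
$$z-Mx-y\notin\operatorname{span}\{\mathbf 1,\mathbf j\}. \tag{4}$$

**Theorem 2 (Minimal Reachability).** Under Assumption 2, no polynomial-time algorithm distinguishes the following cases, even for nearly uniform consensus networks:

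1. $x_1\in\mathcal R(\Delta)$ for some $\Delta$ with $|\Delta|\le g(n)$;
2. $\operatorname{dist}(x_1,\mathcal R(\Delta))\ge0.99\,\|x_1\|$ for every $\Delta$ with $|\Delta|\le n/g(n)$.

### D. Inapproximability of Problem (I)

The networks behind Theorem 2 have eigenvalues of high multiplicity, so no small set controls them. Thus, Problem (I) needs a different construction, in which one node ensures controllability and the difficulty lies in the energy bound. The next estimate is suited to it, because it does not depend on the spacing of the eigenvalues.

**Proposition 5.** Let $n\ge2$ and $\|A\|\le2$, and let the vectors $a,b$ be supported in $\Delta$. Then (1) can be steered to $Aa+b$ at time 1 with energy at most $2^{n^{O(1)}}(\|a\|^2+\|b\|^2)$.

**Theorem 3 (Placement with an Energy Bound).** Fix an integer $c\ge1$. Under Assumption 2, no polynomial-time algorithm distinguishes the following cases:

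1. some $\Delta$ with $|\Delta|\le g(n)$ is feasible for (I);
2. $\mathcal E_T(\Delta)>2^{n^c}E$ for every $T>0$ and every $\Delta$ with $|\Delta|\le n/g(n)$.

This holds even for nearly uniform consensus networks that are controllable from a single node and for which $\Delta=[n]$ is feasible.

### E. Quality of Approximation for Problems (I) and (II)

In the first case of either theorem, an algorithm with factor $n/g(n)^2$ returns at most $n/g(n)$ actuators. In the second case it must return more. Therefore, we have the following.

**Corollary 1.** Unless FPT = W[1], neither (I) nor (II) has a polynomial-time $n^{1-\epsilon}$-approximation, for any fixed $\epsilon>0$. Under ETH, the factor $n/4^{(\log n)^{0.95}}$ is also excluded. For (I), this remains true if the algorithm may ignore controllability, exceed $E$ by a factor of $2^{n^c}$, and choose the horizon. For (II), it remains true if the algorithm only has to reach a state at distance less than $0.99\|x_1\|$ from $x_1$.

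A slightly sublinear factor is achievable for (II). Split $[n]$ into $\lceil\log n\rceil$ nearly equal groups, and return the smallest feasible union of groups. The groups that meet an optimal set form a feasible union, so the factor is $O(n/\log n)$.

## IV. Examples and Discussion

### A. The Case of Three Rows

We illustrate Steps 2 and 3 of Algorithm 1 with three scalar rows, whose directions are the coordinate axes of $\mathbb F_q^3$. If $\mathcal C$ contains $(1,-1,0)^T$, we may place this vector on the plane $p_3=0$ and zero elsewhere. This solution occupies $q^2$ points. If instead every nonzero vector of $\mathcal C$ has three nonzero entries, the support of a nonzero solution is closed under all three directions, and so it has $q^3$ points. Thus, one additional row costs a factor of $q$.

Independent directions for all $Q$ rows would require $q^Q$ points. Proposition 2 replaces independence by a weaker property that is available with only $Q^m$ points.

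### B. Sparse Solutions of Linear Equations

The bound of [6] derives from the almost-polynomial hardness of sparse regression [18]; see [17] for exact linear systems. The homogeneous problem is studied in [19] over the reals and in [20] over finite fields. Theorem 1 gives the optimal exponent for the exact problems as well.

**Corollary 2.** Unless FPT = W[1], none of the following has a polynomial-time $N^{1-\epsilon}$-approximation, for any fixed $\epsilon>0$:

1. the sparsest solution of a rational linear system in $N$ unknowns;
2. the least number of dependent columns of a rational matrix with $N$ columns;
3. the minimum distance of a linear code of length $N$ over a fixed finite field.

## V. Concluding Remarks

Unless FPT = W[1], the optimal approximation exponent of minimal actuator placement for a given transfer is one, with or without an energy bound. Hence, any substantially better guarantee has to restrict the network, the target or the budget. Symmetry, consensus dynamics and controllability from one node do not suffice. We have not proved the same bound under P ≠ NP alone. It also remains open for networks of bounded degree and for polynomially bounded budgets.

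## Appendix: Proofs of the Main Results

### A. Proposition 1

We first construct a family of tests that separates sets of $k$ vertices from sets of $k+1$. It plays the role of the threshold graph in [8].

For each vertex $i\in[\nu]$, let $f_i$ be the polynomial over $\mathbb F_q$ whose coefficients are the binary digits of $i-1$. These polynomials are distinct and have degree less than $\lceil\log\nu\rceil$. Fix $\Omega\subset\mathbb F_q$ with $|\Omega|=\lfloor q/J\rfloor$, and set $\theta=|\Omega|/q\in[\frac1{2J},\frac1J]$.

A *test* is a pair $(\zeta,\varphi)$, where $\zeta\in\mathbb F_q$ and $\varphi$ is a polynomial over $\mathbb F_q$ of degree at most $k$. There are $q^{k+2}\le Q$ tests. Vertex $i$ *passes* the test if $\varphi(f_i(\zeta))\in\Omega$.

The values of a random $\varphi$ at up to $k+1$ distinct points are independent and uniform. Hence, any $k$ vertices jointly pass at least
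$$h=\theta^kq^{k+2}=|\Omega|^kq^2$$
tests. For $k+1$ distinct vertices, the probability that two of the values $f_i(\zeta)$ coincide is at most $k^2\lceil\log\nu\rceil/q$, which is at most $\theta^{k+1}$ by (2). So the number of tests that they jointly pass is at most
$$2\theta^{k+1}q^{k+2}=2\theta h\le\frac h{2D^s}. \tag{5}$$

Next, label the edges of $H$ by distinct integers $a\in[Q]$, and the tests by distinct integers $\tau\in[Q]$. Let $\mathcal C$ consist of the matrices $(x_{a\tau})$ such that $x_{a\tau}=0$ unless $a$ is an edge, $\tau$ is a test and both ends of $a$ pass $\tau$, and such that, as in [9],
$$\s\!\sum_\tau\tau^ix_{a\tau}=0\qquad(a\in[Q],\ 0\le i\le h-2),$$
$$\sum_aa^ix_{a\tau}=0\qquad(\tau\in[Q],\ 0\le i\le s-2).$$
There are $O(Q^2)$ equations, with coefficients of $O(Q\log Q)$ bits.

Suppose that $H$ has a $k$-clique. Take its $s$ edges, and $h$ tests passed by all its vertices. By counting equations, there is a nonzero vector $\alpha$ on these edges that satisfies the $s-1$ column equations. Likewise, there is a nonzero vector $\beta$ on these tests that satisfies the $h-1$ row equations. Then $\alpha\beta^T$ is a nonzero element of $\mathcal C$ with at most $s$ nonzero rows.

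Suppose now that $H$ has no $k$-clique, and let $0\ne x\in\mathcal C$. Since Vandermonde matrices are invertible, each nonzero row has at least $h$ nonzero entries, and each nonzero column has at least $s$. In particular, at least $h$ columns are nonzero. Any $s$ distinct edges cover at least $k+1$ vertices, so by (5) their rows share at most $h/(2D^s)$ nonzero columns. If at most $D$ rows were nonzero, the number of nonzero columns would be at most $\binom Ds h/(2D^s)<h$, a contradiction. ∎

### B. Proposition 2

Define $\Phi:\mathbb F_q^d\to\mathbb F_q^r$ by
$$\Phi(w)_i=\sum_{j=1}^dj^{\,i-1}w_j^{\,j},\qquad i\in[r].$$
Some fiber of $\Phi$ has at least $q^{d-r}=Q$ points. We find one by enumeration, and take $\omega_1,\dots,\omega_Q$ from it.

Let $W$ be an $r$-dimensional subspace. Call $j$ a *pivot* if, on $W$, the coordinate $w_j$ is not a linear combination of $w_{j+1},\dots,w_d$. There are $r$ pivots, and their coordinates parametrize $W$. Each other coordinate $w_l$ is a linear combination of pivot coordinates of larger index.

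Since $q>d$, the pivot columns of $(j^{i-1})$ form an invertible matrix. Therefore, on $W$, the equations of the fiber are equivalent to
$$w_j^{\,j}=c_j+\sum_{l\text{ not a pivot}}c_{jl}\,w_l^{\,l}\qquad(j\text{ a pivot}), \tag{6}$$
for some constants $c_j,c_{jl}$.

Give the pivot variable $w_j$ the weight $1/j$. The left side of (6) has weight 1. After expansion in the pivot variables, each monomial of $w_l^{\,l}$ has weight at most $l/(l+1)<1$. So (6) replaces any monomial divisible by $w_j^{\,j}$ with monomials of smaller weight. The weights are nonnegative multiples of $1/d!$, and hence this process terminates.

Thus, on the solution set of (6), every polynomial agrees with one that has degree less than $j$ in each pivot variable $w_j$. These polynomials form a space of dimension at most $d!$. Every function on a finite set of points is given by a polynomial, so there are at most $d!$ solutions. ∎

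### C. Proposition 3

Let $\mathbb K$ be the algebraic closure of $\mathbb F_q$. Choose an $r\times d$ matrix $\Theta$ over $\mathbb K$ that maps every independent $r$-tuple in $\mathbb F_q^d$ to a basis of $\mathbb K^r$. Such a matrix exists, because we only have to avoid the zeros of finitely many nonzero polynomials over an infinite field.

Suppose that $|Z|<\binom{q-1+r}r$. This binomial coefficient is the dimension of the space of polynomials in $r$ variables of degree less than $q$. So some nonzero polynomial $f$ of degree less than $q$ vanishes on $\Theta Z$. Take one of least degree.

If $Z$ contains the line through $p$ with direction $\omega$, then $t\mapsto f(\Theta p+t\Theta\omega)$ has $q$ roots, and so it is the zero polynomial. Hence $\nabla f(\Theta p)^T\Theta\omega=0$. By the hypothesis, $\nabla f$ vanishes on $\Theta Z$, and by minimality all partial derivatives of $f$ are zero polynomials.

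Since $\deg f$ is less than the characteristic, $f$ is a nonzero constant. This contradicts $Z\ne\emptyset$. Therefore $|Z|\ge\binom{q-1+r}r\ge q^r/r!$. ∎

### D. Theorem 1

There are $O(N)$ equations, with coefficients of $O(N)$ bits. The running time then follows from Propositions 1 and 2.

Suppose that $H$ has a $k$-clique, and take $x\in\mathcal C$ as in Proposition 1. Let $W$ be the span of the directions $\omega_a$ of its nonzero rows, so that $|W|\le q^s=Q$. Set $X(p)=x$ for $p\in W$, and $X(p)=0$ otherwise. For each $a$, either $\omega_a\in W$ or the $a$-th row is zero everywhere, so Step 3 is satisfied. This solution is nonzero and has at most $Q^3$ nonzero entries.

Suppose that $H$ has no $k$-clique. Let $X$ be a nonzero solution, and let $Z=\{p:X(p)\ne0\}$. For $p\in Z$, Proposition 1 shows that $X(p)$ has more than $D$ nonzero rows. By Proposition 2, their directions lie in no $r$-dimensional subspace, so $r$ of them are independent.

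Since $q$ is prime, Step 3 makes row $a$ constant on the whole line $p+\mathbb F_q\omega_a$. Hence this line lies in $Z$ whenever row $a$ of $X(p)$ is nonzero. Proposition 3 now gives
$$|Z|\ge\frac{q^r}{r!}=\frac{Q^{m-1}}{r!}>K,$$
because $r!<q\le Q$. Each point of $Z$ contributes a nonzero entry to $X$. ∎

### E. Proposition 4

Let $G$ be the $3N\times N$ matrix with $G_{ji}=j^{i+1}$. Let $\kappa$ be the sum of the absolute values of the entries of $[GU,\ I]$. Set $\sigma=\kappa^{-N}$, $\delta=10^{-3}\sigma/N$, and
$$M=\begin{bmatrix}\delta GU\\ \delta^2\mathbf 1e_\iota^T\end{bmatrix}.$$
The norm bound and the first claim are immediate.

For the second claim, let $x\in\mathbb R^N$ and $y'\in\mathbb R^{3N}$ be $K$-sparse, and suppose that
$$(GUx)_j+y'_j+c_0+c_1j=0\qquad(j\in[3N]). \tag{7}$$
The polynomial $c_0+c_1t+\sum_i(Ux)_it^{i+1}$ has degree at most $N+1$, and it has at least $3N-K>N+1$ roots. Hence $c_0=c_1=0$ and $Ux=0$, which gives $x=0$ and $y'=0$.

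If (4) failed, its first $3N$ rows would be an instance of (7). We would then get $z=y$, which is impossible since $K<N$.

It remains to prove (3). By the argument for (7), any $K$ columns of $GU$ together with any $K$ columns of $I$ are independent. Their Gram determinant is a positive integer, and their singular values are at most $\kappa$. So their least singular value is at least $\sigma$.

Let $w=Mx+y$, and split $y=(y',y'')$ into its first $3N$ and last $N$ entries. The first block of $w$ gives $\|w\|\ge\sigma\delta\|x\|$. Consequently,
$$\|\delta^2x_\iota\mathbf 1\|\le10^{-3}\|w\|,\qquad\|y''\|\le1.001\,\|w\|.$$
Since $y''$ is $K$-sparse and $K\le10^{-6}N$,
$$\frac{|z^Tw|}{\|z\|}\le10^{-3}\|w\|+\sqrt{K/N}\,\|y''\|\le0.003\,\|w\|.$$
Thus $\|z-w\|^2\ge(1-0.003^2)\|z\|^2$, which implies (3). ∎

### F. Theorem 2

*Construction.* For each $\iota\in[N]$, take $M$ from Proposition 4. Set $n=10N$ and
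$$F=[M,\ I,\ -M,\ -I],\qquad F^+=F^T(FF^T)^{-1},\qquad P=F^+F,$$
$$A=-I+\frac{\mathbf 1\mathbf 1^T}n-\frac P{2n},\qquad x_1=F^+z.$$
Here $P$ is an orthogonal projector, and $P\mathbf 1=0$ because $F\mathbf 1=0$. Since $|P_{ij}|\le1$, the network is as in Definition 1.

Moreover, $P$ is the spectral projector of $A$ for the eigenvalue $-1-\frac1{2n}$. It is therefore a polynomial in $A$, and
$$P\mathcal R(\Delta)=F^+\operatorname{span}\{Fe_i:i\in\Delta\}\subseteq\mathcal R(\Delta). \tag{8}$$

If $H$ has a $k$-clique, take $\iota$ in the support of the sparse vector of Theorem 1. By Proposition 4 and (8), at most $Q^3$ actuators suffice to reach $x_1$.

If $H$ has no $k$-clique, take any $\iota$ and any $\Delta$ with $|\Delta|\le K$. Since $Px_1=x_1$, the distance from $x_1$ to $\mathcal R(\Delta)$ equals its distance to $P\mathcal R(\Delta)$. Also, $FF^T=2(I+MM^T)$, so the singular values of $F^+$ are within a factor of $1.001$ of each other. By (3) and (8), the distance is at least $(0.999/1.001)\|x_1\|>0.99\|x_1\|$.

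*Choice of parameters.* Suppose that
$$g(N)\ge Q^5. \tag{9}$$
Then, for $N\le n\le10N$, we have $Q^3+2\le g(n)$ and $n/g(n)\le K$. Run a distinguishing algorithm on all $N$ instances, and accept if any run accepts. This decides whether $H$ has a $k$-clique in time $N^{O(1)}$.

Under Assumption 2(a), fix $m\ge6$ with $(m+2)\epsilon\ge5$, which gives (9). By (2) and Bertrand's postulate, $Q\le f(k)\nu^2$ for a computable $f$, because $(\log\nu)^s/\nu$ is bounded by a computable function of $s$. The running time is therefore $f'(k)\nu^{O(m)}$ for a computable $f'$, which implies FPT = W[1].

Under Assumption 2(b), take an instance of 3-colorability with $\ell$ vertices. Set $k=\lceil\ell^{0.1}\rceil$ and $m=\lceil\ell^{0.05}\rceil$, and split the vertices into $k$ nearly equal groups. Let $H$ have one vertex for each proper coloring of each group, and join compatible colorings of different groups. Add isolated vertices so that $\nu=k3^{\lceil\ell/k\rceil}$. Then $H$ has a $k$-clique exactly when the instance is 3-colorable.

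The two terms of (2) contribute $\Theta(\ell^{0.9})$ and $O(mk^7\log\ell)=o(\ell^{0.9})$ to $\log Q$, respectively. Hence
$$\log Q=\Theta(\ell^{0.9}),\qquad\log N=\Theta(\ell^{0.95}),\qquad\log g(N)=\Theta(\ell^{0.9025}).$$
So (9) holds for large $\ell$, and the running time is $2^{o(\ell)}$, contrary to ETH. ∎

### G. Proposition 5

Let $\chi(\lambda)=\sum_{j=0}^n\chi_j\lambda^j$ be the characteristic polynomial of $A$, so that $\chi_n=1$ and $|\chi_j|\le3^n$. Given $\mu\in\mathbb R^n$, let $\psi$ be the polynomial of degree less than $2n$ with
$$(-1)^i\psi^{(i)}(0)=\mu_i,\qquad\psi^{(i)}(1)=0\qquad(0\le i<n).$$
Set $w=\chi(-d/dt)\psi$. Integration by parts and $\chi(A)=0$ give
$$\int_0^1e^{At}w(t)\,dt=\sum_{j=1}^n\chi_j\sum_{i<j}\mu_iA^{j-1-i}.$$

Take $\mu_i=0$ for $i<n-2$. The choice $(\mu_{n-2},\mu_{n-1})=(0,1)$ gives a function $w_0$ for which the integral is $I$. The choice $(1,-\chi_{n-1})$ gives a function $w_1$ for which it is $A$.

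The interpolation conditions form a nonsingular integer system with entries at most $(2n)!$. By Cramer's rule, $w_0$ and $w_1$ are bounded by $2^{n^{O(1)}}$ on $[0,1]$. The input $u(t)=w_1(1-t)a+w_0(1-t)b$ proves the claim. ∎

### H. Theorem 3

*Construction.* For each $\iota\in[N]$, take $M$ from Proposition 4, and let $n=5N+2$. Nodes $1,\dots,4N$ are the *row nodes*, and node $4N+i$ is the $i$-th *column node*. Node $o=n-1$ is auxiliary, and node $n$ is the *hub*. The target $x_1$ equals $z$ on the row nodes and is zero elsewhere.

We define two symmetric matrices by their off-diagonal entries, and choose their diagonals so that all rows sum to zero.

- $S_0$ has the entry $M_{ji}$ between row node $j$ and column node $i$.
- $S_*$ has the entry $v$ between the hub and each node $v<n$.

All other off-diagonal entries are zero.

The pair $(S_*,e_n)$ is controllable. Indeed, suppose that $S_*\xi=\lambda\xi$ and $\xi_n=0$. Then $(\lambda+v)\xi_v=0$ for all $v<n$, so $\xi$ has at most one nonzero entry. The last equation is $\sum_{v<n}v\xi_v=0$, and hence $\xi=0$.

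For $S=S_0+\gamma S_*$, the determinant of $[e_n,Se_n,\dots,S^{n-1}e_n]$ is a polynomial in $\gamma$ of degree $\binom n2$. Its leading coefficient is the corresponding determinant for $S_*$, which is nonzero. So we can find $\gamma\in[n^2]$ such that $(S,e_n)$ is controllable. Fix it, and set
$$A=-I+\frac{\mathbf 1\mathbf 1^T}n+\eta S,$$
where $\eta>0$ is chosen below and satisfies $\eta\|S\|\le\frac1{2n}$.

This network is as in Definition 1, and $\|A\|\le2$. On $\mathbf 1^\perp$, the matrix $A$ equals $-I+\eta S$ and is nonsingular. Thus every eigenvector of $A$ is an eigenvector of $S$, and the hub alone ensures controllability.

Below, $\Lambda$ denotes a sufficiently large integer of the form $2^{n^{O(1)}}$, with $\Lambda\ge2n\|S\|$. It comes from Proposition 5 and from determinant bounds for $M$ and $S$, whose entries have $n^{O(1)}$ bits. In particular, it can be fixed independently of $\eta$ and $\Delta$. Set
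$$\eta=2^{-n^c}/\Lambda,\qquad E=\Lambda/\eta^2.$$
The set $[n]$ is feasible, by Proposition 5 with $a=0$ and $b=x_1$.

*The case of a clique.* For a suitable $\iota$, the system $Mx=z$ has a $Q^3$-sparse solution. By passing to independent columns and using Cramer's rule, we may assume that $\|x\|\le2^{n^{O(1)}}$. Let $\Delta$ consist of the corresponding column nodes, the node $o$ and the hub. Then $|\Delta|\le Q^3+2$, and the system is controllable. Set
$$a=\sum_ix_i(e_{4N+i}-e_o),\qquad b=x_1-Sa.$$
The vector $Sa$ equals $Mx=z$ on the row nodes, and it vanishes on the column nodes outside $\Delta$. So both $a$ and $b$ are supported in $\Delta$. Since $\mathbf 1^Ta=0$, we have $(A+I)a=\eta Sa$, and therefore
$$x_1=A(a/\eta)+(a/\eta+b).$$
Proposition 5 gives $\mathcal E_1(\Delta)\le\Lambda/\eta^2=E$.

*The case of no clique.* Take any $\iota$ and any $\Delta$ with $|\Delta|\le K$. Let $\mathcal W$ be the span of $\mathbf 1$ and of the vectors $e_v$ and $Se_v$ for $v\in\Delta$. On the row nodes, every vector of $\mathcal W$ has the form $Mx+y+c_0\mathbf 1+c_1\mathbf j$, with $x$ and $y$ both $K$-sparse. By (4), $x_1\notin\mathcal W$.

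The squared distance from $x_1$ to $\mathcal W$ is a ratio of nonzero Gram determinants with $n^{O(1)}$ bits. Hence, there is a unit vector $\xi\perp\mathcal W$ with $\xi^Tx_1\ge2^{-n^{O(1)}}$.

Let $\beta=\eta\|S\|\le1/2$. Since $\xi\perp\mathbf 1$, we have $\xi^Te^{At}=e^{-t}\xi^Te^{\eta St}$. Also, $\xi^TB=\xi^TSB=0$. Thus
$$\|\xi^Te^{At}B\|\le e^{-t}\|e^{\eta St}-I-\eta St\|\le\tfrac12\beta^2t^2e^{-t/2}.$$
The square of the right side has integral $6\beta^4$ over $[0,\infty)$. By the Cauchy–Schwarz inequality, for every $T>0$,
$$\mathcal E_T(\Delta)\ge\frac{(\xi^Tx_1)^2}{6\beta^4}\ge\frac1{\Lambda\eta^4}=2^{2n^c}E>2^{n^c}E.$$

The instances are computed in time $N^{O(1)}$, and $N\le n\le10N$. The choice of parameters in the proof of Theorem 2 completes the argument. ∎

### I. Corollary 2

The second claim follows from Theorem 1 and the same choice of parameters. For the first, use the systems $Ux=0$, $x_\iota=1$ for $\iota\in[N]$, and discard the inconsistent ones.

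For the third, let $\mathbb F$ be the given field, and let $\mathbb F'$ be its smallest extension with at least $Q$ elements. In Proposition 1, label the edges and the tests by distinct elements of $\mathbb F'$. That proof only uses linear algebra and the invertibility of Vandermonde matrices, so Theorem 1 holds with unknowns in $\mathbb F'$.

Now expand each unknown in a basis over $\mathbb F$. This multiplies the length by $O(\log Q)$, and the weight of each solution by a factor between $1$ and $O(\log Q)$. These factors are absorbed by taking $m$ large. ∎
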